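# STOCHASTIC CONVEX PROGRAMMING: SINGULAR MULTIPLIERS AND ORDINARY MAXIMIZING SEQUENCES

Claude

*Autonomous unpublished manuscript*

For a strictly feasible two-stage stochastic convex program with bounded decision sets, Rockafellar and Wets showed that the optimal multipliers in $(\mathscr L^\infty)^*$ are the limits of maximizing nets of multipliers in $\mathscr L^1$. It is asked here what ordinary maximizing sequences accomplish. On a separable nonatomic probability space, every optimal multiplier is a cluster point of such a sequence if and only if the optimal multipliers in $\mathscr L^1$ are already weak\*\* dense among all optimal ones. Whether this remains true when atoms are allowed is independent of ZFC. In the nonatomic case, for all strictly feasible right-hand sides outside a meager and shy set, all maximizing sequences converge in probability to the common $\mathscr L^1$-component of the optimal multipliers. The right-hand sides for which this limit is itself optimal are identified up to a meager set.

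**1. Introduction.** Rockafellar and Wets [18], [19] developed a duality theory for the problem $\mathbf P(u)$ of minimizing

$$(1.1)\qquad f_{10}(x)+\int_S f_{20}(s,x,z(s))\,\sigma(ds)$$

over all $x\in C_1$ and measurable $z:S\to C_2$ such that

$$(1.2)\qquad f_1(x)\le u_1\quad\text{and almost surely}\quad f_2(s,x,z(s))\le u_2(s).$$

The scenario $s$ ranges over a probability space $(S,\Sigma,\sigma)$. The maps $f_1$ and $f_2$ have $m_1$ and $m\ge1$ components. These components, as well as $f_{10}$ and $f_{20}$, are finite convex functions of the decision variables on the whole space. For fixed decisions, $f_{20}$ is summable in $s$, and $f_2$ is measurable and bounded. *Except in §7, the sets $C_1\subset R^n$ and $C_2\subset R^{n_2}$ are assumed nonempty, convex and compact.*

The right-hand side $u=(u_1,u_2)$ belongs to $U=R^{m_1}\times\mathscr L^\infty_m$, the dual of $Y=R^{m_1}\times\mathscr L^1_m$. Let $\Omega$ be the open set of those $u$ for which $\mathbf P(u)$ is *strictly feasible*, meaning that (1.2) can be satisfied with a uniform positive slack. Each $\mu\in U^*$ splits as $(y,y^\circ)$, with an $\mathscr L^1$-component $y\in Y$ and a singular functional $y^\circ$ on $\mathscr L^\infty_m$. One has $\mu\ge0$ if and only if both parts are nonnegative. As in [19], the topology induced on $U^*$ by $U$ is called weak\*\*.

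Let $\tilde L(x,z,\mu)$ be the sum of (1.1) and $\langle (f_1(x),f_2(\cdot,x,z(\cdot))),\mu\rangle$. For $\mu\ge0$ let $\tilde g(\mu)$ be its infimum over $x\in C_1$ and $z:S\to C_2$, and put $\tilde g(\mu)=-\infty$ otherwise. The *extended dual* $\tilde{\mathbf D}(u)$ consists in maximizing

$$(1.3)\qquad \tilde g_u(\mu)=\tilde g(\mu)-\langle u,\mu\rangle$$

over $U^*$. The *basic dual* $\mathbf D(u)$ is its restriction to $Y$. Write $M(u)$ for the solution set of $\tilde{\mathbf D}(u)$, and $\phi(u)$ for the optimal value of $\mathbf P(u)$. According to [19, (2.14) and Theorems 1 and 2], $\phi$ is convex, it is finite and continuous on $\Omega$, and for $u\in\Omega$

$$(1.4)\qquad \phi(u)=\min\mathbf P(u)=\max\tilde{\mathbf D}(u)=\sup\mathbf D(u),\qquad M(u)=-\partial\phi(u).$$

Moreover, the upper level sets of $\tilde g_u$ are bounded and weak\*\* compact, and $M(u)$ consists of the weak\*\* limits of maximizing *nets* for $\mathbf D(u)$.

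The last fact is the reason for regarding singular multipliers as idealized solutions of the basic dual. A method of computation, however, produces a sequence. Since $Y$ is weakly sequentially complete, no sequence in $Y$ converges weak\*\* to a multiplier with $y^\circ\ne0$, so only cluster points can be hoped for. Call an element of $M(u)$ *reachable* if it is a weak\*\* cluster point of an ordinary maximizing sequence for $\mathbf D(u)$. Is every optimal multiplier reachable? And do maximizing sequences have an actual limit in some other sense?

The first question is settled in §4. For nonatomic $\sigma$ with $\mathscr L^1$ separable, the answer is yes precisely when the exact solutions of $\mathbf D(u)$ are dense in $M(u)$. Under the continuum hypothesis the same criterion holds with atoms allowed. Under another consistent axiom it fails for a linear program in one variable.

The second question is treated in §5 and §6, for nonatomic $\sigma$. Outside a subset of $\Omega$ that is negligible both in category and in measure, all maximizing sequences have a common limit in probability. This limit need not be optimal. Attainment in the basic dual is described in [19] as "typical", and it does occur densely. Yet with polyhedral recourse constraints it occurs only on a negligible part of the region where the induced constraints affect the optimal value. In §7 the category version of the convergence theorem is extended to arbitrary continuous convex value functions on $\mathscr L^\infty$.

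Later work on this duality has mainly sought conditions of relatively complete recourse type under which singular multipliers can be avoided [20], [10], [17], or has studied particular regularizations [9]. In utility maximization, strict convexity makes the regular part of the dual optimizer unique and an almost sure limit of suitable densities [8], [11]. Pointwise limits of maximizing sequences also appear in optimal transport [3]. No strict convexity is assumed here. For the link between generic norm attainment and differentiability in general Banach spaces, see [15]. Borrowed techniques are credited where they are used.

**2. The recourse problem and a basic estimate.** We give $U$ the maximum norm and put $|\lambda|=\sum|\lambda_i|$. For $\mu\ge0$ and $A\in\Sigma$, let $\mu(A)\in R^m$ list the values of the second-stage components of $\mu$ at the indicator $1_A$, and let $|\mu|(A)$ be their sum. We say $\mu$ is *carried* by $A$ if $|\mu|(S\setminus A)=0$. A nonnegative functional is singular exactly when it is carried by sets of arbitrarily small probability. Functionals on $\mathscr L^\infty_m$ are viewed as elements of $U^*$ with zero first-stage part.

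By convexity, the functions $f_2(s,\cdot,\cdot)$ are uniformly bounded and equi-Lipschitzian on each bounded set, and there $|f_{20}|$ has a summable bound. Define, for $\lambda\ge0$ and $v$ in $R^m$,

$$(2.1)\qquad \psi(s,x,\lambda)=\min_{z\in C_2}\{f_{20}(s,x,z)+\lambda\cdot f_2(s,x,z)\},\qquad \chi(s,x,v,\lambda)=\psi(s,x,\lambda)-\lambda\cdot v,$$

$$(2.2)\qquad \rho(s,x,v)=\max_{z\in C_2}\min_i\,\{v_i-f_{2i}(s,x,z)\}.$$

These functions are measurable in $s$ and continuous in the other variables.

The *recourse problem* at $(s,x,v)$ is to minimize $f_{20}(s,x,z)$ subject to $z\in C_2$ and $f_2(s,x,z)\le v$. It is feasible when $\rho\ge0$ and strictly feasible when $\rho>0$. By the minimax theorem its value is $q(s,x,v)=\sup_{\lambda\ge0}\chi(s,x,v,\lambda)$. Let $\Lambda(s,x,v)$ be the possibly empty set where this supremum is attained.

Formula (5.18) of [19], together with measurable selection, gives for $(y,y^\circ)\ge0$

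$$(2.3)\qquad \tilde g(y,y^\circ)=\inf_{x\in C_1}\{G(x,y)+l(x,y^\circ)\},$$

where

$$G(x,y)=f_{10}(x)+y_1\cdot f_1(x)+\int_S\psi(s,x,y_2(s))\,\sigma(ds),\qquad l(x,y^\circ)=\inf_{z:S\to C_2}y^\circ\big(f_2(\cdot,x,z(\cdot))\big).$$

Let $u\in\Omega$, and let $\bar x$ be an *optimal decision*, that is, the first-stage part of a solution of $\mathbf P(u)$. Then $\phi(u)=f_{10}(\bar x)+\int q(s,\bar x,u_2(s))\,\sigma(ds)$. The functions

$$\Delta(s,\lambda)=q(s,\bar x,u_2(s))-\chi(s,\bar x,u_2(s),\lambda),\qquad \bar\rho(s)=\rho(s,\bar x,u_2(s))$$

are almost surely nonnegative, and $\Delta(s,\cdot)$ vanishes exactly on $\Lambda(s,\bar x,u_2(s))$. Take $x=\bar x$ in (2.3), and estimate $l$ by a measurable $z$ attaining the maximum in (2.2). This yields

$$(2.4)\qquad \phi(u)-\tilde g_u(y,y^\circ)\ \ge\ \int_S\Delta(s,y_2(s))\,\sigma(ds)+\sum_{i=1}^m y_i^\circ(\bar\rho).$$

**3. Escaping mass.** In this section and the next we take $u=0\in\Omega$, which costs no generality, and omit it from the notation. Let $M_0=M\cap Y$ be the solution set of $\mathbf D$. No assumption about atoms is made in this section.

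An *exhaustion* is an increasing sequence of measurable sets $S_k$ with union $S$. The *escaping mass* of $\mu\ge0$ along it is

$$(3.1)\qquad t(\mu)=\inf_k|\mu|(S\setminus S_k).$$

Each nonzero singular multiplier has escaping mass along some exhaustion. We need a single exhaustion that serves for a whole slice of $M$.

PROPOSITION 1. *Let $w\in U$ and $\beta\in R$ be such that $\langle w,y\rangle<\beta$ for all $y\in M_0$. Then there is an exhaustion along which $t(\mu)>0$ for every $\mu\in M$ with $\langle w,\mu\rangle\ge\beta$.*

*Proof.* Fix an optimal decision $\bar x$ and a closed ball $Q$ having $C_1$ in its interior. The map

$$\kappa:s\mapsto\big(f_2(s,\cdot,\cdot),\,w_2(s)\big)\in C(Q\times C_2;R^m)\times R^m$$

is measurable, and its range is relatively compact by the Arzelà–Ascoli theorem. Let $K$ consist of the points $\xi=(f^\xi,w^\xi)$ in the closure of the range for which $f^\xi(\bar x,z)\le0$ for some $z\in C_2$. Then $K$ is compact and supports the distribution $\tau$ of $\kappa$.

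Let $\Gamma$ be the set of triples $(\xi,p,\lambda)\in K\times R^n\times R^m$ with $\lambda\ge0$, $|\lambda|=1$ and

$$(3.2)\qquad \lambda\cdot f^\xi(x,z)\ge p\cdot(x-\bar x)\quad\text{on }Q\times C_2.$$

This set is compact, because $\bar x$ is interior to $Q$. Put $\pi(\xi,p,\lambda)=(p,\,w^\xi\cdot\lambda)\in R^{n+1}$.

We compare two convex subsets of $R^{n+1}$. The first is the convex cone $I$, containing $0$, generated by the integrals $\int_A\pi(\xi,p(\xi),\lambda(\xi))\,\tau(d\xi)$ of Borel sections of $\Gamma$ over Borel sets $A\subset K$. The second is the set $T$ of pairs $(p,b)$ for which some $y\ge0$ in $Y$ satisfies

$$(3.3)\qquad G(x,y)+p\cdot(x-\bar x)\ge\phi(0)\ \text{ on }C_1,\qquad \langle w,y\rangle+b\ge\beta.$$

These sets are disjoint. Indeed, if $(\kappa(s),p,\lambda)\in\Gamma$ and $\gamma\ge0$, then

$$\psi(s,x,\lambda'+\gamma\lambda)\ge\psi(s,x,\lambda')+\gamma\,p\cdot(x-\bar x).$$

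Given a point of $I\cap T$, we could therefore add the corresponding functions $\gamma1_A(\kappa(s))\lambda(\kappa(s))$ to the $y_2$ in (3.3). The result would be an element $y'\in M_0$ with $\langle w,y'\rangle\ge\beta$.

We claim that for each subspace $E\subset R^{n+1}$ there is a $\tau$-null Borel set $Z$ such that $T$ misses the convex cone generated by $0$ and

$$(3.4)\qquad \{\pi(\xi,p,\lambda)\mid(\xi,p,\lambda)\in\Gamma,\ \xi\notin Z\}\cap E.$$

The argument is by induction on $\dim E$, as in facial reduction [6]. There is nothing to prove if $T\cap E=\emptyset$, which includes the case $E=\{0\}$. Otherwise choose a nonzero $a\in E$ which, as a linear form, is nonpositive on $I\cap E$ and nonnegative on $T\cap E$. The compact subset of $\Gamma$ where $\pi\in E$ and $a\cdot\pi\ge1/j$ has a Borel section over its projection $Z_j\subset K$. The integral of that section lies in $I\cap E$, so $\tau(Z_j)=0$.

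Let $Z$ be the union of the $Z_j$ and the null set already obtained for $E\cap a^\perp$. Every vector in (3.4) then has $a\cdot\pi\le0$. A positive combination of them belonging to $T$ could involve only vectors in $a^\perp$, and this is excluded by induction. The claim follows.

Take $E=R^{n+1}$ and call the resulting cone $H$. Choose increasing compact sets $K_k\subset K\setminus Z$ with $\tau(K_k)\to1$. After a null set is adjoined, the sets $S_k=\kappa^{-1}(K_k)$ form an exhaustion.

Suppose $\mu=(y,y^\circ)\in M$ has $\langle w,\mu\rangle\ge\beta$ and $t(\mu)=0$. By the Riesz theorem, the functional $h\mapsto y^\circ(h\circ\kappa)$ on $C(K;R^m)$ is given by a vector measure $\lambda(\xi)\tau^\circ(d\xi)$, where $\tau^\circ\ge0$, $\lambda(\xi)\ge0$ and $|\lambda(\xi)|=1$. Testing with continuous functions that vanish on $K_k$ shows that $\tau^\circ(K\setminus K_k)\le|\mu|(S\setminus S_k)$. Hence $\tau^\circ(Z)=0$. Put

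$$e(\xi,x)=\min_{z\in C_2}\lambda(\xi)\cdot f^\xi(x,z),\qquad \bar e(x)=\int_Ke(\xi,x)\,\tau^\circ(d\xi).$$

The functions $e(\xi,\cdot)$ are convex and equi-Lipschitzian on $Q$, and $e(\xi,\bar x)\le0$.

For fixed $x$, a Borel minimizer in the definition of $e$ can be approximated in $\mathscr L^1(\tau^\circ)$ by continuous maps $\zeta:K\to C_2$, since $C_2$ is closed and convex. Using $z=\zeta\circ\kappa$ in the definition of $l$ gives $l(x,y^\circ)\le\bar e(x)$. Thus by (2.3)

$$G(x,y)+\bar e(x)\ge\phi(0)\quad\text{on }C_1.$$

As $G(\bar x,y)\le\phi(0)$, equality holds at $\bar x$, and $e(\xi,\bar x)=0$ for $\tau^\circ$-almost every $\xi$. The sum rule for subgradients provides $p\in\partial\bar e(\bar x)$ satisfying the first inequality in (3.3). Hence $(p,y^\circ(w_2))\in T$.

By subdifferentiation under the integral sign [14], $p=\int p(\xi)\,\tau^\circ(d\xi)$ with $p(\xi)$ a subgradient of $e(\xi,\cdot)$ at $\bar x$. Then $(\xi,p(\xi),\lambda(\xi))\in\Gamma$ and $\xi\notin Z$ almost everywhere, and

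$$(p,y^\circ(w_2))=\int_K\pi(\xi,p(\xi),\lambda(\xi))\,\tau^\circ(d\xi).$$

In finite dimensions, the integral of a function with values in a convex cone containing $0$ lies in that cone, whether or not the cone is closed. So this point belongs to $H\cap T$, a contradiction. ∎

Next we show that escaping mass can be relocated without loss of optimality. Fix an exhaustion, an element $\mu_0\in M$ and a finite set $\mathscr W\subset U$. Define

$$(3.5)\qquad \nu(a)=\lim_k\langle(0,a1_{S\setminus S_k}),\mu_0\rangle\quad\text{for }a\in\mathscr L^\infty_m.$$

Then $0\le\nu\le\mu_0$, the functional $\nu$ is carried by every $S\setminus S_k$, and $t(\mu_0-\nu)=0$.

By the Arzelà–Ascoli theorem there is for each $j$ a finite measurable partition $\mathscr P_j$ of $S$ with the following property. On each cell, every component of $f_2(\cdot,x,z)$ for $(x,z)\in C_1\times C_2$, and every component of $w_2$ for $w\in\mathscr W$, oscillates by at most $1/j$.

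PROPOSITION 2. *For each $j$ and each $P\in\mathscr P_j$ with $\nu(P)\ne0$, let $\omega_{j,P}$ be a nonnegative functional of norm one on $\mathscr L^\infty_1$ carried by $P$. Put*

$$(3.6)\qquad \nu^j=\sum_P\nu(P)\,\omega_{j,P}.$$

*If $\nu^*$ is a convex combination of weak\*\* cluster points of $(\nu^j)$, then $\mu^*=\mu_0-\nu+\nu^*$ belongs to $M$ and agrees with $\mu_0$ on $\mathscr W$.*

*Proof.* For $w\in\mathscr W$ we have $|\langle w,\nu^j-\nu\rangle|\le\|\nu\|/j$, which gives the last assertion.

Now fix $j$, $x\in C_1$ and $z:S\to C_2$. Pick $s_P$ in each cell $P$, and let $z'$ take on $P$ a constant value minimizing $\nu(P)\cdot f_2(s_P,x,\cdot)$ over $C_2$. Comparing with $s_P$ twice, we get

$$(3.7)\qquad \nu^j\big(f_2(\cdot,x,z(\cdot))\big)\ge\nu\big(f_2(\cdot,x,z'(\cdot))\big)-2\|\nu\|/j.$$

We use the splicing device of [19]: let $z^k$ equal $z$ on $S_k$ and $z'$ elsewhere. Then

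$$\phi(0)\le\tilde L(x,z^k,\mu_0)=\tilde L(x,z^k,\mu_0-\nu)+\nu\big(f_2(\cdot,x,z'(\cdot))\big).$$

Since $t(\mu_0-\nu)=0$, the first term on the right tends to $\tilde L(x,z,\mu_0-\nu)$. With (3.7) this shows that $\tilde g(\mu_0-\nu+\nu^j)\ge\phi(0)-2\|\nu\|/j$. The conclusion follows because $\tilde g$ is concave and weak\*\* upper semicontinuous. ∎

**4. Main results on cluster points.** Closure and density in $M$ refer to the weak\*\* topology. A maximizing sequence is eventually nonnegative and bounded, and its cluster points lie in $M$. The reachable multipliers are always dense in $M$, since by the theorem on nets a maximizing sequence can be chosen inside any closed neighborhood of a point of $M$.

THEOREM 1. *Suppose $\mathbf P$ is strictly feasible and $\sigma$ is nonatomic. Then every nonempty relatively open subset of $M\setminus\operatorname{cl}M_0$ contains a multiplier that is not reachable. If in addition $\mathscr L^1$ is separable, the following are equivalent:*

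(a) *every solution of $\tilde{\mathbf D}$ is reachable;*

(b) *the solutions of $\mathbf D$ are dense among the solutions of $\tilde{\mathbf D}$;*

(c) *one maximizing sequence has every solution of $\tilde{\mathbf D}$ as a cluster point.*

*Proof.* Let $O$ be such an open set. Separating one of its points from the closed convex set $\operatorname{cl}M_0$ and shrinking $O$, we may assume that $\langle w,\cdot\rangle>\beta$ on $O$ while $\langle w,\cdot\rangle<\beta$ on $M_0$. (If $M_0=\emptyset$, take $w=0$ and $\beta=-1$.) Along the exhaustion of Proposition 1, $t>0$ on $O$.

The function $t$ is upper semicontinuous, and $O$ is locally compact. Baire's theorem therefore yields $c>0$, $\mu_0\in O$ and a finite set $\mathscr W\subset U$ such that the closed neighborhood

$$V=\{\mu\mid |\langle w',\mu-\mu_0\rangle|\le1\text{ for all }w'\in\mathscr W\}$$

satisfies $V\cap M\subset O$ and $t\ge c$ on $V\cap M$. Define $\nu$ by (3.5), and fix $k_0$ with

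$$(4.1)\qquad |\mu_0-\nu|(S\setminus S_{k_0})<c/8.$$

Any $\mu^*$ furnished by Proposition 2 lies in $O$ and has $V$ as a neighborhood. Suppose it is a cluster point of a maximizing sequence $(y^i)$. Discarding terms, we may assume that all $y^i$ are nonnegative and lie in $V$. Every cluster point then has escaping mass at least $c$, so $\liminf_i|y^i|(S\setminus S_k)\ge c$ for each $k$. Consequently there are indices $a_i\le b_i$ with $a_i\to\infty$ such that

$$(4.2)\qquad |y^i|(D_i)\ge c/2\ \text{ for all large }i,\quad\text{where }D_i=S_{b_i}\setminus S_{a_i}.$$

It remains to choose $\mu^*$ so that no sequence satisfying (4.2) can cluster at it. Nonatomicity enters only now.

Every set of positive probability carries a nonnegative singular functional of norm one. To obtain it, take a cluster point of the normalized indicators of decreasing subsets whose probabilities tend to zero. We may thus choose every $\omega_{j,P}$ to be singular and carried by $P\cap S_k$ for some $k$. List these functionals as $\omega_1,\omega_2,\dots$, and let $\nu^*$ be a cluster point of (3.6). This fixes $\mu^*$.

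Let $(y^i)$ satisfy (4.2). A given $S_k$ meets only finitely many $D_i$. Hence $\omega_r$ is carried by a set $B_r$, contained in some $S_k$, so small that

$$|y^i|(B_r\cap D_i)\le2^{-r}c/4\quad\text{for all }i.$$

The union $B$ of the $B_r$ carries every $\nu^j$, and therefore $\nu^*$. For $E=S\setminus(S_{k_0}\cup B)$ we obtain $|\mu^*|(E)<c/8$ from (4.1), whereas $|y^i|(E)\ge c/4$ for all large $i$. Thus $\mu^*$ is not reachable.

This proves the first assertion, and with it that (a) implies (b). Under (b), a sequence listing each member of a countable norm-dense subset of $M_0$ infinitely often has the property in (c). Finally, (c) implies (a). ∎

REMARK. Unreachable multipliers can occur even when $\mathbf D$ has a solution and recourse is relatively complete. Minimize $-x$ over $[-1,0]$ subject to $x\le s$, with $s$ uniform on $(0,1)$. Then $M_0=\{0\}$, while $M$ contains every nonnegative functional of norm at most one carried by all the intervals $(0,\epsilon)$.

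To treat atoms we need two facts from set theory. Free ultrafilters on the positive integers are *nearly coherent* if they have the same image under some finite-to-one map. The continuum hypothesis implies that there are infinitely many free ultrafilters no two of which are nearly coherent; see [2]. The *filter dichotomy* states that every filter containing the cofinite sets has a finite-to-one image which is either the cofinite filter or an ultrafilter. It is consistent relative to ZFC [4].

THEOREM 2. (a) *Under the continuum hypothesis, Theorem 1 holds without the assumption that $\sigma$ is nonatomic.*

(b) *Let $S=\{1,2,\dots\}$ and $\sigma\{s\}=2^{-s}$. The strictly feasible problem*

$$(4.3)\qquad \text{minimize }-x\ \text{ over }[-1,1]\ \text{ subject to }\ x\le1/s\ \text{ almost surely}$$

*has $M_0=\emptyset$. Under the filter dichotomy, all its optimal multipliers are nevertheless reachable.*

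*Hence, if ZFC is consistent, it decides neither whether Theorem 1 holds on all probability spaces nor whether all optimal multipliers of (4.3) are reachable.*

*Proof.* (a) Follow the preceding proof through (4.2). If $\nu(P)\ne0$, then $\sigma(P\setminus S_k)>0$ for all $k$. We can therefore choose $k_0<k_1<\cdots$ so that the layer $S'_j=S_{k_j}\setminus S_{k_{j-1}}$ meets each such $P\in\mathscr P_j$ in positive probability. Let $\omega_{j,P}$ be the mean value over $P\cap S'_j$.

Take $N$ with $\|\nu\|/N<c/8$, and free ultrafilters $\mathscr U_1,\dots,\mathscr U_N$ no two of which are nearly coherent. Define $\mu^*$ by means of

$$\nu^*=\frac1N\sum_{r=1}^N\lim_{j\to\mathscr U_r}\nu^j.$$

Let $(y^i)$ satisfy (4.2). The sets $F_i=\{j\mid S'_j\cap D_i\ne\emptyset\}$ are finite, and each $j$ belongs to only finitely many of them. So the positive integers can be divided into finite intervals in such a way that each $F_i$ lies within two consecutive intervals. Collapsing consecutive intervals in pairs, in the two possible ways, gives finite-to-one maps $h_0,h_1$ such that on each $F_i$ one of them is constant.

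Under either map the images of the $\mathscr U_r$ are distinct. Hence there are sets $A_r\in\mathscr U_r$ whose images are pairwise disjoint under $h_0$ and also under $h_1$. No $F_i$ meets two of the $A_r$.

Let $E_r$ be what remains of $S\setminus S_{k_0}$ after deleting the layers $S'_j$ with $j\in\bigcup_{r'\ne r}A_{r'}$. By (4.1),

$$|\mu^*|(E_r)<c/8+\|\nu\|/N<c/4\quad\text{for all }r.$$

But for each large $i$ the set $D_i$ lies in some $E_r$, so $\max_r|y^i|(E_r)\ge c/2$. Thus $\mu^*$ is not reachable.

(b) Regard $\mu\ge0$ as a finitely additive measure on $S$. Then $\tilde g(\mu)=-|1-\mu(S)|-\int s^{-1}\mu(ds)$. Thus $M$ consists of the finitely additive probabilities vanishing on points, and $M_0$ is empty.

Let $\mu\in M$. As observed in [5, Propositions 2.10 and 2.11], the dichotomy gives a finite-to-one map $h$ for which $\mu\circ h^{-1}$ takes only the values $0$ and $1$. Indeed, apply it to the filter of sets of measure one. The cofinite alternative is impossible, because any uncountable almost disjoint family of infinite sets contains a set that is null for $\mu\circ h^{-1}$.

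For $j=1,2,\dots$ in turn, list the finitely many probability vectors on $h^{-1}(j)$ whose entries are multiples of $1/j$. Their supports move off to infinity, so their densities form a maximizing sequence.

Given a finite partition of $S$, each cell $P$ with $\mu(P)>0$ has $\mu(h^{-1}(h(P)))=1$. Hence infinitely many fibers $h^{-1}(j)$ meet all these cells. For such $j$, one of the listed vectors agrees with $\mu$ to within $1/j$ on every cell. Simple functions are dense in $\mathscr L^\infty$, so $\mu$ is a cluster point. ∎

**5. Convergence for typical right-hand sides.** In this section and the next, $\sigma$ is nonatomic. Fix a measurable $\theta:S\to[0,1]$ with nonatomic distribution. Let $\Pi$ be the finite-dimensional space of all $u\in U$ whose second-stage components are polynomials in $\theta$ of degree at most $n$, the dimension of the first-stage decision.

Call a subset of $U$ *thin* if it lies in an $F_\sigma$ set that meets every translate of $\Pi$ in a Lebesgue null set. A thin set is meager, since each of the closed pieces has empty interior. It is also shy in the sense of [13]. Starting from any right-hand side, one avoids it with probability one by adding a random element of $\Pi$ having a density.

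The next result holds for all $x$ simultaneously. This matters because the optimal decision moves with $u$.

PROPOSITION 3. *For all $u$ outside a thin set, and for every $x\in C_1$, it is almost surely true that $\rho(s,x,u_2(s))\ne0$ and that $\Lambda(s,x,u_2(s))$ has at most one element.*

*Proof.* Suppressing $(s,x,v)$ in $\chi$, put

$$d_j=2\max_{\lambda\in[0,j+1]^m}\chi(\lambda)-\max\{\chi(\lambda)+\chi(\lambda')\mid\lambda,\lambda'\in[0,j]^m,\ |\lambda-\lambda'|\ge1/j\}.$$

Then $d_j\ge0$. By concavity, $d_j=0$ exactly when $\Lambda$ contains two points of $[0,j]^m$ at distance at least $1/j$. The functions $h_j=|\rho|d_j$ are measurable in $s$ and continuous in $(x,v)$, and their zero sets increase with $j$. The exceptional set is therefore the union of the sets

$$N_j=\big\{u\ \big|\ \sigma\{s\mid h_j(s,x,u_2(s))=0\}\ge1/j\ \text{ for some }x\in C_1\big\}.$$

Each $N_j$ is closed, by compactness of $C_1$ and Fatou's lemma.

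Fix $s$. We cover the zero set of $h_j(s,\cdot,\cdot)$ by Lipschitz hypersurfaces, in the manner of Zajíček [21]. Suppose $H$ is Lipschitzian on $C_1\times R^m$ and satisfies, for some vector $e$ and some $\gamma>0$,

$$(5.1)\qquad H(x,v+\alpha e)\ge H(x,v)+\gamma\alpha\quad\text{for all }\alpha\ge0.$$

On the zero set of $H$, the coordinate of $v$ along $e$ is then a Lipschitz function of $x$ and the other $m-1$ coordinates.

The function $\rho$ satisfies (5.1) with $e=(1,\dots,1)$. For rationals $0<a<b<j$, so does

$$H=\max\{\chi(\lambda)\mid\lambda\in[0,j]^m,\ \lambda_i\le a\}-\max\{\chi(\lambda)\mid\lambda\in[0,j]^m,\ \lambda_i\ge b\},$$

with $e$ the $i$th unit vector and $\gamma=b-a$. Every zero of $h_j$ is a zero of one of these countably many functions.

It follows that for any $n+1$ scenarios $s_0,\dots,s_n$ the set

$$(5.2)\qquad \Big\{(v^0,\dots,v^n)\ \Big|\ \min_{x\in C_1}\sum_{r=0}^nh_j(s_r,x,v^r)=0\Big\}$$

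is covered by countably many Lipschitz images of subsets of a Euclidean space of dimension $n+(n+1)(m-1)=(n+1)m-1$. It is therefore null in $R^{(n+1)m}$.

Fix $u$. For almost all $(s_0,\dots,s_n)$ the values $\theta(s_r)$ are distinct, and then $w\mapsto(u_2(s_r)+w_2(s_r))_{r=0}^n$ maps $\Pi$ affinely onto $R^{(n+1)m}$. The minimum in (5.2) is jointly measurable. By Fubini's theorem, for almost every $w\in\Pi$ the event that this image lies in (5.2) has probability zero under $\sigma^{n+1}$. If $u+w\in N_j$, however, that probability is at least $j^{-(n+1)}$. Thus $N_j$ meets $u+\Pi$ in a null set. ∎

THEOREM 3. *Let $\sigma$ be nonatomic. For every $u\in\Omega$ outside a thin set there exist $\bar y\in Y$ and a vector $d\ge0$ in $R^m$ with the following properties.*

(a) *Every solution $(y,y^\circ)$ of $\tilde{\mathbf D}(u)$ has $y=\bar y$ and $y^\circ(S)=d$.*

(b) *Every maximizing sequence $(y^k)$ for $\mathbf D(u)$ satisfies*

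$$y_1^k\to\bar y_1,\qquad y^k_2\to\bar y_2\ \text{ in probability},\qquad \int y_2^k\,d\sigma\to\int\bar y_2\,d\sigma+d.$$

(c) *If $d=0$, then $\bar y$ is the only solution of either dual problem, and every maximizing sequence converges to it in norm.*

(d) *If $d\ne0$, then $\mathbf D(u)$ has no solution, and the unreachable multipliers are dense in $M(u)$.*

*Proof.* Let $e\in\Pi$ be a first-stage unit vector or a constant second-stage unit vector. By (1.4), the length of the interval $\langle e,M(u)\rangle$ is $\phi'(u;e)+\phi'(u;-e)$. This is upper semicontinuous on $\Omega$, and it is positive at only countably many points of each line parallel to $e$. So it vanishes outside a thin set. Discard these finitely many thin sets, along with that of Proposition 3.

For a remaining $u$, fix an optimal decision $\bar x$. By (2.4), every $(y,y^\circ)\in M(u)$ has $y_2(s)\in\Lambda(s,\bar x,u_2(s))$ almost surely. This determines $y_2$. The values at the vectors $e$ determine $y_1$ and $\int y_2\,d\sigma+y^\circ(S)$, which proves (a).

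For a maximizing sequence, (2.4) gives $\Delta(s,y_2^k(s))\to0$ in $\mathscr L^1$. Any subsequence has a further subsequence along which this holds almost surely. If a continuous convex function on $R^m_+$ has a unique minimizer, all its minimizing sequences converge to that point. Hence $y_2^k\to\bar y_2$ in probability. The other limits in (b) hold because the sequence is bounded and its cluster points lie in $M(u)$.

Assertion (c) now follows from Scheffé's lemma, and (d) from (a) and Theorem 1. ∎

REMARK. The degree $n$ in the definition of $\Pi$ cannot be lowered. Let $\theta(s)=s$ be uniform on $(0,1)$, and let $p_x$ be the polynomial of degree less than $n$ with coefficient vector $x\in[-1,1]^n$. Minimize $-\int p_x\,d\sigma$ subject to $p_x\le u$. Whenever $u$ is a small polynomial of degree less than $n$, every probability density having the moments of $\sigma$ of order less than $n$ solves $\mathbf D(u)$.

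**6. When the limit is a multiplier.** Let $\mathscr A$ be the set of $u\in\Omega$ for which $\mathbf D(u)$ has a solution. In Theorem 3, $d=0$ if and only if $u\in\mathscr A$. Let $\mathscr A^+$ consist of those $u\in\mathscr A$ for which, at some optimal decision, $\bar\rho(s)>0$ almost surely.

We shall use the theorem of Brøndsted and Rockafellar [7]: a $\delta$-subgradient of a lower semicontinuous proper convex function on a Banach space lies within $\sqrt\delta$ of a subgradient at a point at most $\sqrt\delta$ away. Applied to $-\tilde g$ on $Y$, at a $\delta$-solution of $\mathbf D(u)$, it shows that $\mathscr A$ is dense in $\Omega$ (cf. [18]).

THEOREM 4. *Let $\sigma$ be nonatomic. Then $\mathscr A\setminus\mathscr A^+$ is thin, and $\mathscr A$ differs by a meager set from the interior of the closure of $\mathscr A^+$ in $\Omega$.*

*Proof.* The first assertion follows from Proposition 3. Let $W$ be the interior in question. Then $\mathscr A^+\setminus W$ is nowhere dense, so it remains to show that $W\setminus\mathscr A$ is meager.

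Let $O_\epsilon$ be the interior of the set of $u\in\Omega$ at which all elements of $M(u)$ have singular part of norm less than $\epsilon$. Since $\bigcap_jO_{1/j}\subset\mathscr A$, it suffices to prove $\mathscr A^+\subset\operatorname{cl}O_\epsilon$.

Let $y$ solve $\mathbf D(u)$, and let $A\in\Sigma$ and $\eta>0$. Form $u'$ by adding $\eta1_A$ to each second-stage component of $u$. Suppose $u''\in\Omega$, $\|u''-u'\|\le\delta$, and $\mu\in M(u'')$ has singular part $\mu^\circ$. Since $\tilde g_{u''}(\mu)\ge\tilde g_{u''}(y)$, we have

$$\phi(u)-\tilde g_u(\mu)\le\langle u''-u,\,y-\mu\rangle.$$

Combining this with (2.4) gives

$$(6.1)\qquad \sum_{i=1}^m\mu_i^\circ(\bar\rho+\eta1_A)\le\eta\,|y|(A)+\delta\|y-\mu\|.$$

The last term tends to zero uniformly with $\delta$, because $\partial\phi$ is locally bounded on $\Omega$.

If $u\in\mathscr A^+$, take $A=\{\bar\rho<\eta\}$. The left side of (6.1) is then at least $\eta\|\mu^\circ\|$, and $|y|(A)\to0$ as $\eta\to0$. Hence $u'\in O_\epsilon$ for all small $\eta$. ∎

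COROLLARY. *Let $\sigma$ be nonatomic, and suppose that for almost every $s$ the set $\Lambda(s,x,v)$ is empty whenever $x\in C_1$ and $\rho(s,x,v)=0$. Then case* (c) *of Theorem 3 holds for all $u\in\Omega$ outside a meager set.*

Indeed, (2.4) then gives $\mathscr A^+=\mathscr A$, which is dense. An example is the recourse problem of minimizing $-z$ subject to $x+z^2\le v$ and $0\le z\le1$.

Linear recourse lies at the opposite extreme. Say that a finite measurable function $r\ge0$ is an *exact penalty weight* if, for almost every $s$, the set $\Lambda(s,x,v)$ meets $[0,r(s)]^m$ whenever $x\in C_1$ and $\rho(s,x,v)\ge0$.

Such a weight exists if $C_2$ is polyhedral and $f_2(s,x,z)=B(s)z+b(s,x)$. In that case Hoffman's lemma [12] bounds the distance from $z\in C_2$ to a nonempty feasible set by a multiple of the constraint violation, with a constant depending only on $s$. Also $f_{20}(s,\cdot,\cdot)$ is Lipschitzian on $C_1\times C_2$, so a large enough weight is exact for each $s$. The least integer weight is measurable in $s$. Indeed, $j$ works precisely when the maxima of $\chi$ over $[0,j]^m$ and $[0,j+1]^m$ agree wherever $\rho>0$, and this can be tested on a countable dense set.

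Let $\hat\phi(u)$ be the optimal value when the second-stage inequalities in (1.2) are deleted and

$$(6.2)\qquad \int_Sr(s)\sum_{i=1}^m\big(f_{2i}(s,x,z(s))-u_{2i}(s)\big)_+\,\sigma(ds)$$

is added to the cost. This leaves the value of every feasible recourse problem unchanged and gives the infeasible ones a finite value. In that sense it lifts the induced constraints on $x$. The function $\hat\phi$ is convex, bounded below and at most $\phi$, so it is continuous on $\Omega$.

THEOREM 5. *Let $\sigma$ be nonatomic, and let $r$ be an exact penalty weight.*

(a) *On the open subset of $\Omega$ where $\hat\phi<\phi$, problem $\mathbf D(u)$ has a solution only for a thin set of $u$.*

(b) *On the subset of $\Omega$ where $\hat\phi=\phi$, it has a solution for all $u$ outside a meager set, and for all $u$ if $r$ is summable.*

*Proof.* (a) By Theorem 4 it is enough to show that $\hat\phi=\phi$ on $\mathscr A^+$. Suppose $\rho(s,x,v)>0$ and $\lambda\in\Lambda(s,x,v)$. If $v_i$ is lowered slightly, the recourse problem stays feasible and so has a multiplier $\lambda'\in[0,r(s)]^m$. Adding the optimality inequalities for $\lambda$ and $\lambda'$ gives $\lambda_i\le\lambda'_i\le r(s)$.

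By (2.4), a solution $y$ of $\mathbf D(u)$ with $u\in\mathscr A^+$ therefore has $y_2(s)\in[0,r(s)]^m$ almost surely. Its second-stage Lagrangian term is at most (6.2), whence $\phi(u)=\tilde g_u(y)\le\hat\phi(u)$.

(b) If $-\mu\in\partial\hat\phi(u)$, lowering $u_{2i}$ by one on a set $A$ shows that

$$(6.3)\qquad \mu_i(A)\le\int_Ar\,d\sigma.$$

Where $\hat\phi(u)=\phi(u)$, we have $\emptyset\ne\partial\hat\phi(u)\subset\partial\phi(u)$. If $r$ is summable, (6.3) thus produces an element of $M(u)$ with no singular part.

In general, let $W$ be the interior of the set where $\hat\phi=\phi$. The rest of that set is nowhere dense. On $W$ the two subdifferentials coincide, so by (6.3) the singular part of every optimal multiplier is carried by each set $\{r>j\}$.

Given $u\in W\cap\mathscr A$ with dual solution $y$, choose $A=\{r>j\}$ so that $|y|(A)<\epsilon$. For small $\eta$ and $\delta$ the point $u''$ in (6.1) lies in $W$, and the left side is again at least $\eta\|\mu^\circ\|$. Hence $u'\in O_\epsilon$. Since $\mathscr A$ is dense, every $O_\epsilon$ is dense in $W$, and $W\setminus\mathscr A$ is meager. ∎

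If $f_{20}$ does not depend on $z$, one may take $r=0$. Apart from a meager set of strictly feasible right-hand sides, an $\mathscr L^1$ multiplier then exists exactly when the second-stage inequalities can be deleted without changing the optimal value.

**7. Other convex programs.** Continuous convex functions on $\mathscr L^\infty$ need not be Gâteaux differentiable anywhere, as the norm of $\mathscr L^\infty[0,1]$ shows. Generically, however, the failure is confined to the singular parts. The proof adapts the use of strictly convex dual norms by Asplund [1] and Kenderov [16].

THEOREM 6. *Let $\sigma$ be any finite measure, and let $\phi$ be a proper convex function on $\mathscr L^\infty_1$, finite and continuous on an open set $\Omega$. For all $u\in\Omega$ outside a meager set, the subgradients of $\phi$ at $u$ have a common $\mathscr L^1$-component $\bar y$. Moreover, if $\mu^k$ is a $\delta_k$-subgradient at $u$ and $\delta_k\to0$, then the $\mathscr L^1$-components of the $\mu^k$ converge to $\bar y$ in measure.*

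*Proof.* Passing to the closure, we may assume $\phi$ is lower semicontinuous. For $\mu=(y,y^\circ)$ put

$$(7.1)\qquad \Psi(\mu)=\int\sqrt{1+y^2}\,d\sigma+\|y^\circ\|=\sup_{\|w\|\le1}\Big\{\langle w,\mu\rangle+\int\sqrt{1-w^2}\,d\sigma\Big\}.$$

The supremum is approached by taking $w=y/\sqrt{1+y^2}$ off a small set carrying $y^\circ$, and a nearly norming function for $y^\circ$ on that set. In particular $\Psi$ has Lipschitz constant one.

Let $O_\epsilon$ now be the set of $u\in\Omega$ such that $\Psi$ oscillates by less than $\epsilon$ on the $\delta$-subdifferential $\partial_\delta\phi(u)$ for some $\delta>0$. It is open, since local boundedness of these sets gives $\partial_{\delta/2}\phi(u')\subset\partial_\delta\phi(u)$ for $u'$ near $u$.

To see that it is dense, let $W\subset\Omega$ be an open ball on which $\partial\phi$ is bounded, and let $a$ be the supremum of $\Psi$ over $\partial\phi(W)$. Choose $u_0\in W$, $\mu_0\in\partial\phi(u_0)$ and $w$ making the expression in braces in (7.1) exceed $a-\epsilon/2$. Take $\alpha>0$ with $u=u_0+\alpha w\in W$. Every $\mu\in\partial_\delta\phi(u)$ satisfies $\langle w,\mu\rangle\ge\langle w,\mu_0\rangle-\delta/\alpha$. Together with the Brøndsted–Rockafellar theorem, this gives for small $\delta$

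$$a-\epsilon/2-\delta/\alpha\le\Psi(\mu)\le a+\sqrt\delta.$$

Hence $u\in O_\epsilon$.

Finally let $u\in\bigcap_jO_{1/j}$, and let $\bar\mu\in\partial\phi(u)$ have $\mathscr L^1$-component $\bar y$. The functionals $\bar\mu$, $\mu^k$ and their midpoint all lie in $\partial_{\delta_k}\phi(u)$, so

$$\Psi(\mu^k)+\Psi(\bar\mu)-2\Psi\big((\mu^k+\bar\mu)/2\big)\to0.$$

The singular parts contribute a nonnegative amount to this expression. With $y^k$ the $\mathscr L^1$-component of $\mu^k$, it follows that

$$\sqrt{1+(y^k)^2}+\sqrt{1+\bar y^2}-2\sqrt{1+((y^k+\bar y)/2)^2}\to0\quad\text{in }\mathscr L^1.$$

As a function of $y^k(s)$, the left side vanishes at $\bar y(s)$ and increases strictly on moving away in either direction. Thus $y^k\to\bar y$ in measure. Constant sequences give the uniqueness of $\bar y$. ∎

Vector-valued and finite-dimensional perturbations are included by taking disjoint unions of measure spaces. Theorem 6 therefore applies to multistage problems and to unbounded decision sets, wherever the optimal value function is finite and continuous. It covers maximizing sequences of the extended dual, and those of the basic dual when there is no duality gap. Its exceptional set is asserted only to be meager.
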